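\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[margin=1.05in]{geometry}
\usepackage{hyperref}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{pro}[teo]{Problem}
\newtheorem{algo}[teo]{Algorithm}
\newtheorem{rem}[teo]{Remark}
\newtheorem{exam}[teo]{Example}
\newtheorem{ls}{Line Search}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\bm T}
\newcommand{\bS}{\bm S}
\newcommand{\ba}{\bm a}
\newcommand{\bb}{\bm b}
\newcommand{\be}{\bm e}
\newcommand{\bp}{\bm p}
\newcommand{\bq}{\bm q}
\newcommand{\br}{\bm r}
\newcommand{\bv}{\bm v}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
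\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title[A Hyperbolic Primal-dual Line Search]{A Hyperbolic Primal-dual Line Search for Infeasible Problems and Its Osgood Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The line search of Atenas, Brice\~no-Arias, Guerrero, and Rold\'an uses the dual displacement as a tolerance for the variation of a continuous operator. On an infeasible problem this displacement need not vanish. We show that the primal iterates can then cycle and their averages can converge to a wrong point, even for smooth data. Both defects disappear when the displacement is measured in a hyperbolic metric, with the same iteration and the same operator evaluations per trial. For infeasible convex problems with nonlinear constraints, the primal iterates then converge weakly to a solution to the closest feasible problem, provided that it has a multiplier and that the gradients of the violated constraints have a modulus of continuity $\omega$ with $\int_0^1dr/\omega(r)=+\infty$. This condition of Osgood is exact: for every other modulus, the iterates can diverge on a problem in two variables. For a single coercive inequality constraint, the weak cluster points are solutions even without a multiplier. The results on the iterates follow from a theorem on inconsistent monotone inclusions in Hilbert spaces.
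\end{abstract}
\maketitle

\section{Introduction}

This article deals with the following problem, in which no zero is assumed to exist.

\begin{pro}\label{pro:main}
Let $\HH$ and $\G$ be real Hilbert spaces, let $A\colon\HH\to2^{\HH}$ and $B\colon\G\to2^{\G}$ be maximally monotone, let $L\colon\HH\to\G$ be linear and bounded, and let $C\colon\HH\to\HH$ be $\beta$-cocoercive. Let $X\supset\dom A$ be closed and convex, and let $D\colon X\to\HH$ be uniformly continuous on bounded sets and such that $A+D$ is maximally monotone. Set
\[
\T\colon(x,u)\mapsto(Ax+Cx+Dx+L^*u)\times(B^{-1}u-Lx),
\]
let $\bv=(v_{\HH},v_{\G})$ be the element of least norm of $\overline{\ran}\,\T$, and suppose that
\begin{equation}\label{e:struct}
Lv_{\HH}=0\quad\text{and}\quad\ran C\subset\{v_{\HH}\}^\perp.
\end{equation}
The problem is to generate $(\bp_n)_{n\in\N}$ for which there exist
\begin{equation}\label{e:goal}
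(\ba_n,\ba_n^*)\in\gra\T\quad\text{such that}\quad\ba_n-\bp_n\to0\quad\text{and}\quad\ba_n^*\to\bv.
\end{equation}
\end{pro}

Our main instance is the Kuhn--Tucker operator of a dual feasible convex problem whose constraints may be incompatible. There \eqref{e:struct} is automatic and $\bv$ encodes the smallest shift of the constraints that restores feasibility (Section~\ref{sec:app}). The shifted problem is called the \emph{closest feasible problem}. Infeasibility occurs, for example, when a discrepancy constraint is based on an underestimated noise level.

When $\T$ has a zero, the lack of a Lipschitz constant for $D$ is handled by backtracking \cite{Tseng,BD,MR,ADTT}. For the full primal-dual structure, Atenas, Brice\~no-Arias, Guerrero, and Rold\'an \cite{ABGR} accept a step-size $\alpha$ when
\begin{equation}\label{e:euclid}
\alpha\|Dz-Dx\|\le\theta\|\bp-\bq\|,
\end{equation}
where $\bp=(x,y)$ is the current primal-dual point and $\bq=(z,u)$ is the trial point. They prove weak convergence, and they show that it can fail if the dual part of $\bp-\bq$ is omitted \cite[Theorem~3.7 and Example~3.9]{ABGR}.

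On an infeasible problem, however, the multipliers drift to infinity and $\bp-\bq$ stays of order $\alpha\bv$. The dual part of the test then grants a permanent tolerance to the primal error. We ask whether this tolerance is harmful and, if so, whether one test can serve both feasible and infeasible problems.

Splitting methods for inconsistent problems are usually analyzed as iterations of a fixed nonexpansive operator, following Pazy \cite{Pazy}. Bauschke and Moursi \cite{BM} prove the weak convergence of the Douglas--Rachford shadows when, among other assumptions, the minimal displacement is attained. The primal-dual hybrid gradient method is studied in \cite{Mal} for inconsistent linear equations, in \cite{ADLL} for linear programs, and in \cite{JMV} for quadratic and conic programs. In these works the coupling is linear and no backtracking is involved. Augmented Lagrangian methods are studied in \cite{CG} for quadratic programs and in \cite{DZ,ACT} for nonlinear constraints. The results of Andrews, Carpentier, and Taylor \cite{ACT} need neither smoothness nor multipliers, but each iteration solves a minimization subproblem to increasing accuracy. We know of no published result on the closest feasible problem for methods that activate nonlinear constraints by forward steps with a line search.

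We keep the iteration of \cite{ABGR} and replace the norm on the right of \eqref{e:euclid} by
\begin{equation}\label{e:hyp}
|\br|_{\bp}=\Big(\|\br\|^2-\frac{\kappa\scal{\bp}{\br}^2}{1+\kappa\|\bp\|^2}\Big)^{1/2},\qquad\kappa\ge0.
\end{equation}
For $\kappa=0$ this is the original test. For $\kappa>0$ it is the metric of curvature $-\kappa$ in hyperboloid coordinates. It is equivalent to the original norm on bounded sets, and it discounts radial motion far from the origin. No knowledge of $\bv$, or of whether the problem is feasible, is needed. Our results are the following.
\begin{enumerate}
\item With $\kappa=0$, an arbitrarily small inconsistency can make the primal iterates cycle. The objective value of their averages then has a bias of order $\theta^2\tau\|\bv\|^2$, where $\tau$ is the initial trial step-size (Example~\ref{ex:cycle}). This order is the worst possible, and the bias vanishes for every $\kappa>0$ (Proposition~\ref{prop:erg}).
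\item With $\kappa>0$, convergence on consistent problems is preserved, and \eqref{e:goal} holds on inconsistent ones under the assumptions of Theorem~\ref{teo:main}. In optimization, the primal iterates themselves solve the closest feasible problem in the limit (Theorem~\ref{teo:opt}).
\item The smoothness needed for this is exactly Osgood's condition $\int_0^1dr/\omega(r)=+\infty$ on the modulus of continuity of the gradients of the violated constraints (Theorem~\ref{teo:opt} and Proposition~\ref{prop:sharp}). Thus Lipschitz and log-Lipschitz gradients suffice, while no H\"older exponent below $1$ does. Consistent problems have no such threshold.
\end{enumerate}

Informally, the threshold arises as follows. The multipliers grow like the sum $t$ of the past step-sizes, which forces the steps down to about $\omega^{-1}(1/t)$. As for the proximal point algorithm of Br\'ezis and Lions \cite{BL}, rotations are damped only if the squared step-sizes are not summable. Finally, $\int^{+\infty}\omega^{-1}(1/t)\,dt$ and $\int_0dr/\omega(r)$ diverge together.

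Section~\ref{sec:not} collects notation and two lemmas. Section~\ref{sec:main} contains the algorithm and its analysis, Section~\ref{sec:app} treats convex optimization, and Section~\ref{sec:conc} concludes. The sharpness of Osgood's condition is proved in the Appendix.

\section{Notation and Preliminaries}\label{sec:not}

We use the notation and the basic facts of \cite{BC}. In particular, $J_A$ is the resolvent of $A$, $P_X$ is the projection onto $X$, and $\Gamma_0(\HH)$ is the class of proper lower semicontinuous convex functions on $\HH$. The open ball with center $x$ and radius $R$ is $\mathcal B(x,R)$. For a maximally monotone $A$ and $(z,y)\in\HH^2$,
\begin{equation}\label{e:mono}
\alpha\mapsto\|z-J_{\alpha A}(z-\alpha y)\|/\alpha\quad\text{is nonincreasing};
\end{equation}
see, e.g., \cite[Lemma~2.1]{ABGR}. The function $|\cdot|_{\bp}$ in \eqref{e:hyp} is a norm, and
\begin{equation}\label{e:bounds}
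\max\Big\{\frac{\|\br\|}{\sqrt{1+\kappa\|\bp\|^2}},\ \dist(\br,\R\bp)\Big\}\le|\br|_{\bp}\le\|\br\|.
\end{equation}
If $\kappa>0$, then $|\br|_{\bp}^2=\min_{\mu\in\R}(\|\br+\mu\bp\|^2+\mu^2/\kappa)$ and, hence,
\begin{equation}\label{e:radial}
(\forall t>0)\quad|\br|_{\bp}^2\le\big(\|\bp+t\br\|^2+1/\kappa\big)/t^2.
\end{equation}

The operator $\T$ is maximally monotone, being the sum of $(A+D)\times B^{-1}$ and a monotone Lipschitzian operator. Therefore $\overline{\ran}\,\T$ is convex and $\bv$ is well defined. For $\eps\ge0$ we set
\[
\bS_\eps=\big\{\ba\ \big|\ (\exists\,\ba^*\in\T\ba)\ \ \|\ba^*\|^2\le\|\bv\|^2+\eps^2\big\}.
\]
These sets increase with $\eps$, they are nonempty for $\eps>0$, and $\bS_0=\T^{-1}\bv$.

\begin{lem}\label{l:S}
The following assertions hold.
\begin{enumerate}
\item\label{l:Si} If $\bb\in\ran\T$, then $\scal{\bb-\bv}{\bv}\ge0$ and $\|\bb-\bv\|^2\le\|\bb\|^2-\|\bv\|^2$.
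\item\label{l:Sii} Let $\ba\in\bS_\eps$, $\alpha>0$, and $\bb=(\ba-J_{\alpha\T}\ba)/\alpha$. Then $J_{\alpha\T}\ba\in\bS_\eps$ and $\|\bb-\bv\|\le\eps$.
\end{enumerate}
\end{lem}
\begin{proof}
Assertion \ref{l:Si} follows from the characterization of the projection. For \ref{l:Sii}, note that $\bb\in\T(J_{\alpha\T}\ba)$. For every $\ba^*\in\T\ba$, monotonicity gives $\scal{\ba^*-\bb}{\bb}\ge0$, so $\|\bb\|\le\|\ba^*\|$. Now use \ref{l:Si}.
\end{proof}

A \emph{modulus} is a continuous nondecreasing function $\omega\colon[0,+\infty[\,\to[0,+\infty[$ which vanishes exactly at $0$ and is such that $\omega(r)/r$ is nonincreasing. Thus $\omega(\mu r)\le\mu\omega(r)$ for $\mu\ge1$. It is an \emph{Osgood modulus} if $\int_0^1dr/\omega(r)=+\infty$. A mapping $F$ has modulus $\omega$ on a set if $\|Fx-Fx'\|\le\omega(\|x-x'\|)$ there. A uniformly continuous mapping on a bounded convex set is bounded and has a modulus.

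\begin{lem}\label{l:osgood}
Let $\omega$ be an Osgood modulus, let $(\tau_n)_{n\in\N}$ be positive with $\sum_n\tau_n^2<+\infty$, and set $t_n=\sum_{k<n}\tau_k$. Then $\liminf t_n\omega(\tau_n)=0$.
\end{lem}
\begin{proof}
Suppose that $t_n\omega(\tau_n)\ge c>0$ for every $n\ge m$. Since $\tau_n\to0$, we have $t_n\to+\infty$. Let $r>0$. Every $n\ge m$ with $t_n<c/\omega(r)$ satisfies $\tau_n>r$. Hence $\sum_{\{n\mid\tau_n>r\}}\tau_n\ge c/\omega(r)-t_m$. Integrating over $r\in\,]0,1[$ gives $\sum_n\tau_n^2=+\infty$, a contradiction.
\end{proof}

\section{Main Results}\label{sec:main}

Throughout, $\kappa\ge0$, $(\theta,\gamma)\in\,]0,1[^2$, and $\tau>0$ satisfies the step-size condition of \cite{ABGR}, namely
\begin{equation}\label{e:tau}
\theta^2+\tau^2\|L\|^2+\frac{\tau}{2\beta}<1.
\end{equation}

\begin{algo}\label{algo}
In the setting of Problem~\ref{pro:main}, let $(x_0,y_0)\in X\times\G$ and iterate
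\[
(\forall n\in\N)\quad\left\lfloor
\begin{array}{l}
u_n=J_{\tau_nB^{-1}}(y_n+\tau_nLx_n)\\
z_n=J_{\tau_nA}\big(x_n-\tau_n(L^*u_n+Cx_n+Dx_n)\big)\\
x_{n+1}=P_X\big(z_n-\tau_n(Dz_n-Dx_n)\big)\\
y_{n+1}=u_n+\tau_nL(z_n-x_n),
\end{array}\right.
\]
where $\tau_n$ is the output of Line Search~\ref{ls} at $\bp_n=(x_n,y_n)$.
\end{algo}

\begin{ls}\label{ls}
Given $\bp=(x,y)\in X\times\G$ and $\alpha>0$, define $\bq(\alpha)=(z(\alpha),u(\alpha))$ by
\[
u(\alpha)=J_{\alpha B^{-1}}(y+\alpha Lx),\qquad z(\alpha)=J_{\alpha A}\big(x-\alpha(L^*u(\alpha)+Cx+Dx)\big).
\]
Return the largest $\alpha\in\{\tau\gamma^k\}_{k\in\N}$ such that
\begin{equation}\label{e:test}
\alpha\|Dz(\alpha)-Dx\|\le\theta\,|\bp-\bq(\alpha)|_{\bp}.
\end{equation}
\end{ls}

The recurrence is \cite[Algorithm~3.1]{ABGR}, where our $z_n$, $u_n$, and $y_n$ are written $z_{n+1}$, $u_{n+1}$, and $u_n+\tau_{n-1}Lv_n$. For $\kappa=0$ the line search is also the one in \cite{ABGR}.

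Set $\br(\alpha)=(\bp-\bq(\alpha))/\alpha$. By the definition of the resolvents,
\begin{equation}\label{e:b}
\bb(\alpha):=\br(\alpha)+\big((C+D)z(\alpha)-(C+D)x,\ L(x-z(\alpha))\big)\in\T\bq(\alpha).
\end{equation}
At $\bp=\bp_n$, we write $\bq_n$, $\br_n$, and $\bb_n$ for the values at $\alpha=\tau_n$. If $\tau_n<\tau$, we write $\wt{\bq}_n=(\wt z_n,\wt u_n)$, $\wt{\br}_n$, and $\wt{\bb}_n$ for the values at the rejected step-size $\tau_n/\gamma$.

\begin{prop}\label{prop:LS}
Line Search~\ref{ls} terminates. Moreover, there exists $c>0$ such that, whenever $\tau_n<\tau$,
\begin{equation}\label{e:rej}
\begin{gathered}
\|\bp_n-\wt{\bq}_n\|\le c\|\bp_n-\bq_n\|,\qquad\theta|\wt{\br}_n|_{\bp_n}<\|D\wt z_n-Dx_n\|,\\
\|\wt{\bb}_n-\wt{\br}_n\|\le\|D\wt z_n-Dx_n\|+c\|\bp_n-\wt{\bq}_n\|.
\end{gathered}
\end{equation}
In particular, along any subsequence for which $\bp_n$ is bounded, $\tau_n\to0$, and $\bp_n-\bq_n\to0$, every weak cluster point of $\bp_n$ is a zero of $\T$.
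\end{prop}
\begin{proof}
We adapt the arguments of \cite{ABGR}. Suppose that every $\alpha_k=\tau\gamma^k$ is rejected. By \eqref{e:bounds}, $\|\br(\alpha_k)\|$ is at most a constant times $\|Dz(\alpha_k)-Dx\|$. The trial points are bounded, hence so is $(\br(\alpha_k))_{k\in\N}$, and $\bq(\alpha_k)\to\bp$. By continuity of $D$, it follows that $\br(\alpha_k)\to0$ and $\bb(\alpha_k)\to0$. Thus $0\in\T\bp$, so $\bq(\tau)=\bp$ and $\tau$ is accepted, a contradiction.

Next, \eqref{e:mono} and the nonexpansiveness of the resolvents yield
\[
\|y_n-\wt u_n\|\le\|y_n-u_n\|/\gamma,\qquad\|x_n-\wt z_n\|\le\|x_n-z_n\|/\gamma+\tau\|L\|\,\|u_n-\wt u_n\|.
\]
This gives the first inequality in \eqref{e:rej}. The second is the failure of \eqref{e:test}, and the third follows from \eqref{e:b}. Along a subsequence as in the statement, \eqref{e:rej} and \eqref{e:bounds} give successively $\bp_n-\wt{\bq}_n\to0$, $D\wt z_n-Dx_n\to0$, $\wt{\br}_n\to0$, and $\wt{\bb}_n\to0$. We conclude by the weak-strong sequential closedness of $\gra\T$.
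\end{proof}

Since there may be no solution with which to compare the iterates, we compare them with exact proximal steps. Set
\[
t_n=\sum_{k<n}\tau_k,\qquad\rho_n=\|\br_n-\bv\|,\qquad\eta_n=|\bv|_{\bp_n}\le\|\bv\|,\qquad\delta_n(\eps)=\dist(\bp_n,\bS_\eps).
\]
The number $\eta_n$ measures the tolerance that the drift contributes to the test.

\begin{prop}\label{prop:des}
There exist positive constants $c_0$, $c_1$, and $c_2$ such that the following hold.
\begin{enumerate}
\item\label{d:i} For every $n\in\N$, $\|\bb_n-\bv\|+\|\bp_{n+1}-\bq_n\|\le c_0(\rho_n+\eta_n)$.
\item\label{d:ii} For every $n\in\N$, $\eps\ge0$, and $\ba\in\bS_\eps$,
\begin{equation}\label{e:E}
\|\bp_{n+1}-J_{\tau_n\T}\ba\|^2\le\|\bp_n-\ba\|^2-c_1\tau_n^2\rho_n^2+c_2\tau_n^2(\eps^2+\eta_n^2).
\end{equation}
Consequently, for every $\eps>0$,
\begin{equation}\label{e:delta}
\delta_{n+1}(\eps)^2\le\delta_n(\eps)^2-c_1\tau_n^2\rho_n^2+c_2\tau_n^2(\eps^2+\eta_n^2).
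\end{equation}
\item\label{d:iii} If $\zer\T\ne\varnothing$, then $(\bp_n)_{n\in\N}$ converges weakly to a zero of $\T$.
\item\label{d:iv} If $\zer\T=\varnothing$, then $t_n\to+\infty$ and $\bp_n/t_n\to-\bv$. If also $\kappa>0$, then $\eta_n\to0$.
\end{enumerate}
\end{prop}
\begin{proof}
\ref{d:i} Set $\be_n=(Dz_n-Dx_n,L(x_n-z_n))$. Then
\[
\bp_{n+1}=P_{X\times\G}(\bq_n-\tau_n\be_n)\quad\text{and}\quad\bb_n=\br_n+\be_n+(Cz_n-Cx_n,0).
\]
We have $\|x_n-z_n-\tau_nv_{\HH}\|\le\tau_n\rho_n$ and $|\br_n|_{\bp_n}\le\rho_n+\eta_n$. Hence \eqref{e:struct} and \eqref{e:test} give
\begin{equation}\label{e:e}
\|\be_n\|^2\le\theta^2(\rho_n+\eta_n)^2+\tau^2\|L\|^2\rho_n^2.
\end{equation}
Also, $\beta\|Cx_n-Cz_n\|^2\le\scal{Cx_n-Cz_n}{x_n-z_n-\tau_nv_{\HH}}$, so $\|Cx_n-Cz_n\|\le\tau\rho_n/\beta$. Since $\bq_n\in X\times\G$, the assertion follows.

\ref{d:ii} Let $\ba$ and $\bb$ be any vectors such that $\ba'=\ba-\tau_n\bb\in X\times\G$. Then $\|\bp_{n+1}-\ba'\|\le\|\bq_n-\ba'-\tau_n\be_n\|$ and $\bp_n-\ba=\bq_n-\ba'+\tau_n(\br_n-\bb)$. Expanding both squares, we obtain a version with a moving reference point of the basic estimate of Solodov and Svaiter \cite{SS}:
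\begin{equation}\label{e:I}
\|\bp_{n+1}-\ba'\|^2\le\|\bp_n-\ba\|^2+\tau_n^2\big(\|\be_n\|^2-\|\br_n-\bb\|^2\big)-2\tau_n\scal{\br_n+\be_n-\bb}{\bq_n-\ba'}.
\end{equation}
Now let $\ba\in\bS_\eps$ and $\ba'=J_{\tau_n\T}\ba$, and let $a$ be the first component of $\ba'$. By Lemma~\ref{l:S}, $\|\br_n-\bb\|^2\ge\rho_n^2-2\eps\rho_n$. Denote by $\bm M$ the monotone operator obtained from $\T$ by deleting $C$. Then
\begin{equation}\label{e:M}
\br_n+\be_n-(Cx_n,0)\in\bm M\bq_n
\end{equation}
and $\bb-(Ca,0)\in\bm M\ba'$. Therefore, by \eqref{e:struct},
\begin{align*}
\scal{\br_n+\be_n-\bb}{\bq_n-\ba'}&\ge\scal{Cx_n-Ca}{z_n-a}\\
&\ge\beta\|Cx_n-Ca\|^2-\scal{Cx_n-Ca}{x_n-z_n-\tau_nv_{\HH}}\ge-\frac{\tau_n^2\rho_n^2}{4\beta}.
\end{align*}
Set $2c_1=1-\theta^2-\tau^2\|L\|^2-\tau/(2\beta)>0$. By \eqref{e:e}, the right-hand side of \eqref{e:I} is at most
\[
\|\bp_n-\ba\|^2+\tau_n^2\big(-2c_1\rho_n^2+2(\eps+\eta_n)\rho_n+\eta_n^2\big),
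\]
and Young's inequality yields \eqref{e:E}. Since $\ba'\in\bS_\eps$, taking the infimum over $\ba$ gives \eqref{e:delta}.

\ref{d:iii} Here $\bv=0$ and $\eta_n=0$. By \eqref{e:E} with $\eps=0$, the sequence is Fej\'er monotone with respect to $\zer\T$ and $\bp_n-\bq_n\to0$. Along subsequences with $\inf\tau_n>0$, \ref{d:i} gives $\bb_n\to0$. Along those with $\tau_n\to0$, Proposition~\ref{prop:LS} applies. Hence all weak cluster points are zeros, and Opial's lemma concludes.

\ref{d:iv} Let $\eps>0$, $\ba_0\in\bS_\eps$, and $\ba_{n+1}=J_{\tau_n\T}\ba_n$. Lemma~\ref{l:S} and \eqref{e:E} give $\|\ba_n-\ba_0+t_n\bv\|\le\eps t_n$ and
\[
\|\bp_n-\ba_n\|^2+c_1\sum_{k<n}\tau_k^2\rho_k^2\le\|\bp_0-\ba_0\|^2+c_2\tau(\eps^2+\|\bv\|^2)t_n.
\]
If $(t_n)_{n\in\N}$ were bounded, then $(\bp_n)_{n\in\N}$ would be bounded, with $\tau_n\to0$ and $\bp_n-\bq_n\to0$. Proposition~\ref{prop:LS} would then produce a zero. Thus $t_n\to+\infty$, and $\limsup\|\bp_n/t_n+\bv\|\le\eps$ for every $\eps>0$. The last assertion follows from \eqref{e:radial} with $t=t_n$.
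\end{proof}

We now state the main result for inconsistent inclusions. We denote by $\Pi$ the orthogonal projection onto $\{\bv\}^\perp$.

\begin{teo}\label{teo:main}
In the setting of Problem~\ref{pro:main}, suppose that $\bv\ne0$ and let $\kappa>0$. Suppose that, for every $R>0$, there exist a modulus $\omega_0$ and an Osgood modulus $\omega$ such that, for every $t\ge0$ and all $x$ and $x'$ in $X\cap\mathcal B(-tv_{\HH},R)$,
\begin{equation}\label{e:O}
\|Dx-Dx'\|\le\omega_0(\|x-x'\|)+t\,\omega(\|x-x'\|).
\end{equation}
Suppose also that one of the following holds.
\begin{enumerate}[label=\textup{(\alph*)}]
\item\label{h:a} $\bS_0\ne\varnothing$.
\item\label{h:b} $\Pi(\bS_{\eps_0})$ is bounded for some $\eps_0>0$.
\end{enumerate}
Then the sequence generated by Algorithm~\ref{algo} satisfies \eqref{e:goal}, and $(\Pi\bp_n)_{n\in\N}$ is bounded. Under \ref{h:a}, $(\|\bp_n+t_n\bv-\ba\|)_{n\in\N}$ converges for every $\ba\in\bS_0$.
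\end{teo}
\begin{proof}
We use Proposition~\ref{prop:des}\ref{d:iv} throughout. To obtain \eqref{e:goal}, it is enough to prove that $\delta_n(\eps)\to0$ for every $\eps>0$. Indeed, then $\delta_n(\eps_n)\to0$ for some $\eps_n\downarrow0$, and Lemma~\ref{l:S}\ref{l:Si} applies.

\emph{Step 1. There exists $R>0$ such that}
\begin{equation}\label{e:R}
\sup_n\|\Pi\bp_n\|\le R\quad\text{and}\quad(\forall\eps>0)\quad\limsup\delta_n(\eps)\le R.
\end{equation}
Assume \ref{h:a}, let $\ba\in\bS_0$, and set $E_n=\|\bp_n+t_n\bv-\ba\|^2$. By Lemma~\ref{l:S}\ref{l:Sii}, $\ba-t_n\bv\in\bS_0$ and $J_{\tau_n\T}(\ba-t_n\bv)=\ba-t_{n+1}\bv$. By \eqref{e:radial} with $t=1+t_n$ and by \eqref{e:E}, there exists $c>0$ such that
\[
1+E_{n+1}\le\Big(1+\frac{c\,\tau_n}{(1+t_n)^2}\Big)(1+E_n).
\]
Since $\sum_n\tau_n/(1+t_n)^2\le1+\tau$, the sequence $(E_n)_{n\in\N}$ converges. This proves the last assertion of the theorem. It also proves \eqref{e:R}, because $\delta_n(\eps)^2\le E_n$.

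Assume \ref{h:b}, set $R_0=\sup\|\Pi(\bS_{\eps_0})\|$, and let $\eps\in\,]0,\eps_0]$. An orbit of $J_{\T}$ which starts in $\bS_\eps$ stays there. At each step, its coordinate along $\bv/\|\bv\|$ decreases by an amount between $\|\bv\|$ and $\|\bv\|+\eps_0$. Since $\scal{\bp_n}{\bv}\to-\infty$, it follows that, for $n$ large,
\begin{equation}\label{e:two}
\|\Pi\bp_n\|-R_0\le\delta_n(\eps)\le\|\Pi\bp_n\|+R_0+\|\bv\|+\eps_0.
\end{equation}
We now use a trapping argument in the spirit of \cite{BaCo}. If $\eta_n\le\eps$ and $\delta_{n+1}(\eps)>\delta_n(\eps)$, then \eqref{e:delta} gives $c_1\rho_n^2\le2c_2\eps^2$. By Proposition~\ref{prop:des}\ref{d:i}, we can fix $\eps$ so small that this forces $\bq_n\in\bS_{\eps_0}$ and $\|\bp_{n+1}-\bq_n\|\le1$. Thus, for $n$ large,
\[
\delta_{n+1}(\eps)\le\max\{\delta_n(\eps),\,2R_0+1+\|\bv\|+\eps_0\}.
\]
The first inequality in \eqref{e:two} shows that $(\Pi\bp_n)_{n\in\N}$ is bounded. The second one, applied to every $\eps\le\eps_0$, then gives \eqref{e:R}.

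In both cases, \eqref{e:R} and \eqref{e:delta} show that $(\tau_n\rho_n)_{n\in\N}$ is bounded. Hence the vectors $\bp_n-\bq_n$ and $\bp_n-\wt{\bq}_n$ are bounded.

\emph{Step 2. If $(\ba_n,\ba_n^*)\in\gra\T$ and $\ba_n-\bp_n$ is bounded, then}
\begin{equation}\label{e:rad}
\scal{\ba_n^*-\bv}{\bv}=o(1+\|\ba_n^*\|).
\end{equation}
In other words, monotonicity controls the component which the test discounts. Let $(\ba,\ba^*)\in\gra\T$ and set $\bm w_n=(\ba-\ba_n)/t_n\to\bv$. Since $\scal{\ba_n^*-\ba^*}{\bm w_n}\le0$,
\[
0\le\scal{\ba_n^*-\bv}{\bv}\le\|\ba_n^*-\ba^*\|\,\|\bv-\bm w_n\|+\|\ba^*-\bv\|\,\|\bv\|.
\]
As $\|\ba^*-\bv\|$ can be made arbitrarily small, \eqref{e:rad} follows.

\emph{Step 3. The case $\sum_n\tau_n^2<+\infty$.}
For $n$ large, $\tau_n<\tau$. Set $\mu_n=1+\|\wt{\br}_n\|$ and $t_n'=-\scal{\bp_n}{\bv}/\|\bv\|^2$, so that $t_n'/t_n\to1$. By Step~1, $x_n$ and $\wt z_n$ lie in a ball of fixed radius centered at $-t_n'v_{\HH}$. Since $\|\bp_n-\wt{\bq}_n\|\le\tau_n\mu_n/\gamma$, \eqref{e:O} gives
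\[
\|D\wt z_n-Dx_n\|\le\frac{\mu_n}{\gamma}\big(\omega_0(\tau_n)+t_n'\omega(\tau_n)\big).
\]
By Lemma~\ref{l:osgood}, this is $o(\mu_n)$ along a subsequence, to which we restrict $n$. Then \eqref{e:rej} and \eqref{e:bounds} yield $\wt{\bb}_n-\wt{\br}_n=o(\mu_n)$ and $\dist(\wt{\br}_n,\R\bp_n)=o(\mu_n)$. Because $\|\Pi\bp_n\|/\|\bp_n\|\to0$, we deduce that $\Pi\wt{\bb}_n=o(\mu_n)$. Together with \eqref{e:rad}, this gives $\wt{\bb}_n-\bv=o(\mu_n)$. Therefore $\mu_n\le1+\|\bv\|+o(\mu_n)$, so $\mu_n$ is bounded, $\wt{\bb}_n\to\bv$, and $\bp_n-\wt{\bq}_n\to0$.

Thus $\liminf\delta_n(\eps)=0$ for every $\eps>0$. The last term in \eqref{e:delta} is summable, so the whole sequence $(\delta_n(\eps))_{n\in\N}$ converges, and its limit is $0$.

\emph{Step 4. The case $\sum_n\tau_n^2=+\infty$.}
Set $\sigma_{m,n}=\sum_{m\le k<n}\tau_k^2$, fix $N>0$, and set
\[
\zeta=\Big(\frac{1+R^2/c_1}{\ln(1+N)}\Big)^{1/2}.
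\]
Let $m_n$ be the smallest index such that $\sigma_{m_n,n}\le N+\tau^2$. Then $m_n\to+\infty$, and $\sigma_{m_n,n}>N$ for $n$ large. Summing \eqref{e:delta}, using \eqref{e:R}, and letting $\eps\downarrow0$, we get
\[
\limsup_n\sum_{m_n\le k<n}\tau_k^2\rho_k^2\le\frac{R^2}{c_1},\qquad\text{while}\qquad\sum_{m_n\le k<n}\frac{\tau_k^2}{1+\sigma_{k+1,n}}\ge\ln(1+\sigma_{m_n,n}).
\]
Hence, for $n$ large, there exists $k=k_n\in[m_n,n[$ such that $\rho_k^2(1+\sigma_{k+1,n})\le\zeta^2$. Set $\eps_n=2c_0\zeta/\sqrt{1+\sigma_{k+1,n}}$. These numbers are bounded away from $0$ and do not exceed $2c_0\zeta$. By Proposition~\ref{prop:des}\ref{d:i} and \eqref{e:rad},
\[
\|\bb_k\|^2-\|\bv\|^2=\|\bb_k-\bv\|^2+2\scal{\bb_k-\bv}{\bv}\le\eps_n^2/4+o(1).
\]
So $\bq_k\in\bS_{\eps_n}$ for $n$ large, and $\delta_{k+1}(\eps_n)\le\|\bp_{k+1}-\bq_k\|\le c_0\zeta+o(1)$. Summing \eqref{e:delta} from $k+1$ to $n-1$ with $\eps=\eps_n$ yields
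\[
\delta_n(2c_0\zeta)^2\le\delta_n(\eps_n)^2\le c_0^2\zeta^2+c_2\sigma_{k+1,n}\eps_n^2+o(1)\le(1+4c_2)c_0^2\zeta^2+o(1).
\]
Since $\zeta\to0$ as $N\to+\infty$, we conclude that $\delta_n(\eps)\to0$ for every $\eps>0$.
\end{proof}

\begin{rem}
If $v_{\HH}=0$, that is, if only the dual variable drifts, then \eqref{e:struct} and \eqref{e:O} are automatic. In finite dimensions, $D$ then only needs to be continuous.
\end{rem}

\section{Application to convex optimization problems}\label{sec:app}

We consider \cite[Problem~4.1]{ABGR} without assuming its feasibility. Let $K$ be a closed convex cone in a real Hilbert space $\K$. The terms $K$-convex and $K$-nondecreasing refer to the preorder defined by $K$.

\begin{pro}\label{pro:opt}
Let $f\in\Gamma_0(\HH)$ and $g\in\Gamma_0(\G)$, let $\psi\in\Gamma_0(\K)$ be $K$-nondecreasing, let $h\colon\HH\to\R$ be convex with a $\beta^{-1}$-Lipschitzian gradient, and let $L\colon\HH\to\G$ be linear and bounded. Let $d\colon\HH\to\K$ be $K$-convex and continuously differentiable, with $\nabla d$ uniformly continuous on bounded subsets of $\overline{\dom}\,f$. For $s=(s_{\K},s_{\G})\in\K\times\G$, set
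\[
\Phi(x,s)=f(x)+h(x)+\psi(d(x)-s_{\K})+g(Lx-s_{\G}).
\]
Let $\F=\{s\mid\Phi(\cdot,s)\not\equiv+\infty\}$ and $\bar s=P_{\overline{\F}}\,0$. Assume dual feasibility, i.e., that $\Phi(x,s)+\scal{\lambda^\circ}{s}$ is bounded below for some $\lambda^\circ\in\K\times\G$. The closest feasible problem is
\begin{equation}\label{e:cfp}
\nu=\min_{x\in\HH}\Phi(x,\bar s),
\end{equation}
where the minimum is assumed to be finite and attained.
\end{pro}

The function $\Phi$ is proper, lower semicontinuous, and convex. Hence $\F$ is convex and
\begin{equation}\label{e:sbar}
(\forall s\in\F)\quad\scal{\bar s}{s-\bar s}\ge0.
\end{equation}
Dual feasibility holds, for instance, if $f+h$, $g$, and $\psi$ are bounded below. A \emph{multiplier} of \eqref{e:cfp} is a vector $\lambda$ such that $(0,-\lambda)\in\partial\Phi(x,\bar s)$ for some solution $x$. By the subgradient inequality, this inclusion then holds for every solution.

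As in \cite[Section~4]{ABGR}, we apply Algorithm~\ref{algo} with primal space $\HH\times\K$, $A=\partial f\times\partial\psi^*$, $X=\overline{\dom}\,f\times\overline{\dom}\,\psi^*$, $B=\partial g$, the linear operator $(x,w)\mapsto Lx$, and
\[
C(x,w)=(\nabla h(x),0),\qquad D(x,w)=\big([\nabla d(x)]^*w,-d(x)\big).
\]
From now on we group the two multipliers as $\lambda=(w,u)$. We write $\bp_n=(x_n,\lambda_n)$ and $\bq_n=(z_n,\mu_n)$ in $\HH\times(\K\times\G)$. The first part of the next lemma is a classical relation \cite{Roc}.

\begin{lem}\label{l:opt}
In the setting of Problem~\ref{pro:opt},
\begin{equation}\label{e:pinv}
(a^*,-s)\in\T(a,\lambda)\quad\Leftrightarrow\quad(a^*,-\lambda)\in\partial\Phi(a,s).
\end{equation}
Moreover, $\bv=(0,-\bar s)$ and the assumptions of Problem~\ref{pro:main} hold.
\end{lem}
\begin{proof}
The right-hand side says that $(a,s)$ minimizes $(x,s')\mapsto\Phi(x,s')+\scal{\lambda}{s'}-\scal{a^*}{x}$. Minimizing first in $s'$, we see that this amounts to two conditions. The first is $\lambda=(w,u)\in\partial\psi(d(a)-s_{\K})\times\partial g(La-s_{\G})$. The second is that $a$ minimizes $f+h+\scal{w}{d(\cdot)}+\scal{L^*u-a^*}{\cdot}$. The function $\scal{w}{d(\cdot)}$ is convex, because $\dom\psi^*$ lies in the dual cone of $K$ \cite[Remark~4.2]{ABGR}. Fermat's rule now gives \eqref{e:pinv}.

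Taking $h=0$ and $\G=\{0\}$ in \eqref{e:pinv}, the maximal monotonicity of $\partial\Phi$ yields that of $A+D$. The formula for $D$ defines an operator which is uniformly continuous on bounded subsets of $\overline{\dom}\,f\times\K$.

By \eqref{e:pinv}, $\ran\T\subset\HH\times(-\F)$. Conversely, let $(x',s')\in\dom\Phi$ and, for $\eps>0$, let $(x_\eps,s_\eps)$ minimize
\[
\Phi(x,s)+\scal{\lambda^\circ}{s}+\frac{\eps}{2}\|x-x'\|^2+\frac1{2\eps}\|s-s'\|^2.
\]
Then $(\eps(x'-x_\eps),-s_\eps)\in\ran\T$. By dual feasibility, both quadratic terms stay bounded as $\eps\downarrow0$, so this vector tends to $(0,-s')$. Hence $\bv=(0,-\bar s)$, and \eqref{e:struct} follows.
\end{proof}

The test with $\kappa=0$ can fail on very simple instances.

\begin{exam}\label{ex:cycle}
Let $e\in\,]0,1]$, suppose that $\theta^2+2\tau^2<1$, and set $a=\theta e/2$ and $\delta=\tau a/4$. Let $\phi$ be the Huber function given by $\phi(0)=0$ and $\phi'(\xi)=P_{[-a,a]}(a\xi/\delta)$. Consider the problem
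\[
\underset{(\xi,\zeta)\in\R^2}{\operatorname{minimize}}\ \phi(\xi)\quad\text{subject to}\quad\zeta=e\ \text{ and }\ \zeta=-e.
\]
Here $f=h=0$, $\K=\R$, $K=[0,+\infty[$, $\psi=\operatorname{Id}$, $d(\xi,\zeta)=\phi(\xi)$, $L(\xi,\zeta)=(\zeta,\zeta)$, and $g=\iota_{\{(e,-e)\}}$. We have $\bar s=(0,(-e,e))$. The only solution to \eqref{e:cfp} is $0$, and $(1,0)$ is a multiplier.

Take $\kappa=0$, $x_0=(7\delta,0)$, and $\lambda_0=(1,0)$. Throughout the iteration, $w=1$, $\zeta=0$, and the dual part of $\br(\tau)$ is $-\bar s$. The step-size $\tau$ is always accepted, because the squared variation of $D$ is at most
\[
4a^2+\tau^2a^4\le8a^2=\theta^2\|\bar s\|^2.
\]
In the first coordinate, the iteration reads $z=\xi-\tau\phi'(\xi)$ and $\xi^+=\xi-\tau\phi'(z)$. Hence $x_n$ alternates between $(7\delta,0)$ and $(3\delta,0)$, and $z_n$ alternates between $(3\delta,0)$ and $(-\delta,0)$. The averages of $(z_n)_{n\in\N}$ tend to $(\delta,0)$, where the objective exceeds $\nu$ by $\theta^2\tau\|\bar s\|^2/64$. Giving the dual term a smaller positive weight does not help, since $a$ can be decreased accordingly.
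\end{exam}

The next theorem shows, in particular, that every $\kappa>0$ restores convergence in this example.

\begin{teo}\label{teo:opt}
In the setting of Problem~\ref{pro:opt}, suppose that $\bar s\ne0$ and let $\kappa>0$. Suppose that $x\mapsto[\nabla d(x)]^*\bar s_{\K}$ has an Osgood modulus on every bounded subset of $\overline{\dom}\,f$, and that one of the following holds.
\begin{enumerate}[label=\textup{(\alph*)}]
\item\label{o:a} Problem \eqref{e:cfp} has a multiplier.
\item\label{o:b} $\K=\R$, $K=[0,+\infty[$, $\psi=\iota_{]-\infty,0]}$, $g$ is Lipschitz continuous on $\G$, and the set $\{x\in\dom f\mid d(x)\le c\}$ is bounded for some $c>\inf d(\dom f)$.
\end{enumerate}
Then $\lambda_n/t_n\to\bar s$, the sequence $(x_n)_{n\in\N}$ is bounded, and its weak cluster points solve \eqref{e:cfp}. Under \ref{o:a}, $(x_n)_{n\in\N}$ converges weakly.
\end{teo}
\begin{proof}
The first assertion follows from Proposition~\ref{prop:des}\ref{d:iv}. The identity
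\[
D(x,w)=D(x,w-t\bar s_{\K})+t\big([\nabla d(x)]^*\bar s_{\K},0\big)
\]
gives \eqref{e:O}. By \eqref{e:pinv}, \ref{o:a} yields $\bS_0\ne\varnothing$. Under \ref{o:b}, $\bar s=(\inf d(\dom f),0)$. If $(a,w,u)\in\bS_\eps$, then \eqref{e:pinv} and Lemma~\ref{l:S}\ref{l:Si} give $a\in\dom f$ and $d(a)\le\bar s_{\K}+\eps$, while $u$ lies in the bounded set $\ran\partial g$. So $\Pi(\bS_\eps)$ is bounded for $\eps$ small. Thus Theorem~\ref{teo:main} applies in both cases, and $(x_n)_{n\in\N}$ is bounded.

Write the points in \eqref{e:goal} as $\ba_n=(a_n,\lambda_n')$ and $\ba_n^*=(a_n^*,-s_n)$. Then $a_n-x_n\to0$, $a_n^*\to0$, and $\F\ni s_n\to\bar s$. Moreover, $\lambda_n'$ stays at a bounded distance from the ray $[0,+\infty[\,\bar s$. Hence \eqref{e:sbar} gives $\liminf\scal{\lambda_n'}{s_n-\bar s}\ge0$. If $x$ solves \eqref{e:cfp}, \eqref{e:pinv} yields
\[
\Phi(a_n,s_n)\le\Phi(x,\bar s)+\scal{a_n^*}{a_n-x}-\scal{\lambda_n'}{s_n-\bar s}\le\nu+o(1).
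\]
By weak lower semicontinuity, every weak cluster point of $(x_n)_{n\in\N}$ is a solution.

Under \ref{o:a} we conclude with a Fej\'er argument on the primal component, as is done for shadow sequences in \cite{BM}. Let $x$ and $x'$ be weak cluster points and let $\lambda$ be a multiplier. Both $(x,\lambda)$ and $(x',\lambda)$ belong to $\bS_0$. By the last assertion of Theorem~\ref{teo:main}, $\|x_n-x\|^2-\|x_n-x'\|^2$ converges, and hence so does $\scal{x_n}{x-x'}$. Therefore $x=x'$.
\end{proof}

\begin{rem}
\begin{enumerate}
\item For constraints $d_i(x)\le0$, $1\le i\le m$, Osgood's condition concerns only $\sum_i(\bar s_{\K})_i\nabla d_i$. It places no restriction on the constraints which need no shift, and it is automatic if the violated constraints are affine.
\item If a violated constraint is curved, the shifted problem often has no multiplier, and this is the purpose of \ref{o:b}. Consider the tomography model of \cite[Section~5]{ABGR}, which minimizes the total variation over the nonnegative orthant under a bound on a Kullback--Leibler discrepancy. Up to a constant,
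\[
d(x)=\sum_i\big(I_0e^{-(Wx)_i}+b_i(Wx)_i\big),
\]
where $W$ and $b$ are nonnegative. On the orthant, $\nabla d$ is Lipschitzian, and $d$ is coercive if $W^\top b$ has positive entries. In that case, if the bound cannot be met, every cluster point of $(x_n)_{n\in\N}$ is a maximum likelihood image of least total variation.
\end{enumerate}
\end{rem}

Osgood's condition cannot be relaxed to any other modulus, whatever the parameters. The proof is in the Appendix.

\begin{prop}\label{prop:sharp}
Let $\omega$ be a modulus such that $\int_0^1dr/\omega(r)<+\infty$. There exists an instance of Problem~\ref{pro:opt} with $\HH=\R^2$, $h=0$, $\|L\|=1$, and $\bar s\ne0$ such that the following hold.
\begin{enumerate}
\item On every bounded set, $\nabla d$ has a multiple of $\omega$ as a modulus.
\item Problem \eqref{e:cfp} has a unique solution and a multiplier.
\item For every $\kappa\ge0$, $(\theta,\gamma)\in\,]0,1[^2$, and $\tau>0$ with $\theta^2+\tau^2<1$, there is a starting point for which $(x_n)_{n\in\N}$ does not converge.
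\end{enumerate}
\end{prop}

For the averages $\widehat z_n=t_n^{-1}\sum_{k<n}\tau_kz_k$, neither Osgood's condition nor a multiplier is needed. In the next result $\tau/\beta$ replaces the term $\tau/(2\beta)$ of \eqref{e:tau}, which makes no difference when $h=0$.

\begin{prop}\label{prop:erg}
In the setting of Problem~\ref{pro:opt}, suppose that $\zer\T=\varnothing$ and that $\chi=1-\tau^2\|L\|^2-\tau/\beta>\theta^2$. Then there exist shifts $\sigma_n=\bar s+O(t_n^{-1/2})$ such that
\[
\limsup\Phi(\widehat z_n,\sigma_n)\le
\begin{cases}
\nu,&\text{if }\kappa>0,\\[1mm]
\nu+\dfrac{\chi}{2(\chi-\theta^2)}\,\theta^2\tau\|\bar s\|^2,&\text{if }\kappa=0.
\end{cases}
\]
In particular, if $\kappa>0$, every weak cluster point of $(\widehat z_n)_{n\ge1}$ solves \eqref{e:cfp}.
\end{prop}
\begin{proof}
Let $x$ solve \eqref{e:cfp} and set $\Lambda=\dom\psi^*\times\dom g^*$. For any $a\in\dom f$, $\Lambda$ is the set of $\lambda$ for which $\Phi(a,\cdot)+\scal{\lambda}{\cdot}$ is bounded below. Hence \eqref{e:sbar} gives $\Lambda+t\bar s\subset\Lambda$ for $t\ge0$. Let $\lambda\in\Lambda$ and set $\ba_k=(x,\lambda+t_k\bar s)\in X\times\G$.

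Write $\br_k+\be_k=(z_k^*,-s_k)$. By \eqref{e:M} and by \eqref{e:pinv} applied to $\Phi-h$, we have $(z_k^*-\nabla h(x_k),-\mu_k)\in\partial(\Phi-h)(z_k,s_k)$. Moreover, $\|z_k-x_k\|\le\tau_k\rho_k$, so the descent lemma gives
\[
h(z_k)-h(x)\le\scal{\nabla h(x_k)}{z_k-x}+\tau_k^2\rho_k^2/(2\beta).
\]
Together with \eqref{e:sbar}, these facts yield
\[
G_k:=\Phi(z_k,s_k)+\scal{\lambda}{s_k-\bar s}-\nu\le\scal{\br_k+\be_k-\bv}{\bq_k-\ba_{k+1}}+\frac{\tau_k^2\rho_k^2}{2\beta}.
\]
Set $c=\chi\theta^2/(\chi-\theta^2)$, so that $\theta^2(\rho+\eta)^2-\chi\rho^2\le c\eta^2$ for all real $\rho$ and $\eta$. Then \eqref{e:I} with $\bb=\bv$ and \eqref{e:e} give
\[
2\tau_kG_k\le\|\bp_k-\ba_k\|^2-\|\bp_{k+1}-\ba_{k+1}\|^2+c\tau_k^2\eta_k^2.
\]
Summing and using the convexity of $\Phi$, we obtain
\[
\inf_s\big(\Phi(\widehat z_n,s)+\scal{\lambda}{s-\bar s}\big)\le\nu+\frac{\|\lambda-\lambda_0\|^2}{2t_n}+\Delta_n,\qquad\Delta_n=\frac{\|x_0-x\|^2+c\sum_{k<n}\tau_k^2\eta_k^2}{2t_n}.
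\]
Let $\sigma_n$ minimize $\Phi(\widehat z_n,\cdot)+\scal{\lambda_0}{\cdot}+t_n\|\cdot-\bar s\|^2/2$, and take $\lambda=\lambda_0+t_n(\sigma_n-\bar s)$. The infimum above is then attained at $\sigma_n$, so $\lambda\in\Lambda$ and
\[
\Phi(\widehat z_n,\sigma_n)+\scal{\lambda_0}{\sigma_n-\bar s}+\frac{t_n}{2}\|\sigma_n-\bar s\|^2\le\nu+\Delta_n.
\]
By Proposition~\ref{prop:des}\ref{d:iv}, $\limsup\Delta_n\le c\tau\|\bar s\|^2/2$, and $\Delta_n\to0$ if $\kappa>0$. Dual feasibility now gives $\sigma_n-\bar s=O(t_n^{-1/2})$, and the assertions follow.
\end{proof}

\section{Conclusion}\label{sec:conc}

The dual term which a primal-dual line search needs on consistent problems can spoil the primal iterates on infeasible ones. Measuring the displacement in a hyperbolic metric keeps its benefit and removes this effect. For infeasible nonlinear constraints, the moduli of continuity which guarantee the convergence of the iterates are exactly those of Osgood. If neither \ref{o:a} nor \ref{o:b} of Theorem~\ref{teo:opt} holds, we have proved optimality only for the averages, and the behavior of the iterates remains open. We have not assessed the method numerically.

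\appendix
\section{Proof of Proposition~\ref{prop:sharp}}

The violated constraint will force the step-sizes to be square summable. An independent rotation then survives, as in the classical example for the proximal point algorithm \cite{BL}.

\emph{A regular modulus.} Redefine $\omega(r)=\omega(1)\sqrt r$ for $r\ge1$; this does not affect the statement. Set
\[
\varpi(r)=\inf_{\mu\ge1}\frac{\omega(\mu r)}{\sqrt\mu}=\sqrt r\,\inf_{r'\ge r}\frac{\omega(r')}{\sqrt{r'}}\quad(r>0),\qquad\varpi(0)=0.
\]
The two expressions show that $\varpi$ is a modulus, that $\varpi\le\omega$, and that $\varpi(r)/\sqrt r$ is nondecreasing. In particular, $\varpi$ is an increasing bijection of $[0,+\infty[$. For $0<r\le r'\le1$,
\[
\frac{\sqrt{r'}}{\omega(r')}\le3\int_{r'}^{2r'}\frac{dq}{\sqrt q\,\omega(q)}\le3\int_r^2\frac{dq}{\sqrt q\,\omega(q)}.
\]
Hence Fubini's theorem gives $\int_0^1dr/\varpi(r)\le6\int_0^2dq/\omega(q)<+\infty$.

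\emph{The instance.} Let $\phi(0)=0$ and $\phi'(\xi)=\sgn(\xi)\varpi(|\xi|)$. Then $\phi$ is even and convex, and $\phi'$ has modulus $2\varpi$. Consider the constraints $1+\phi(\xi)\le0$ and $\zeta=0$ in $\R^2$, that is,
\[
f=h=0,\quad d(\xi,\zeta)=1+\phi(\xi),\quad\psi=\iota_{]-\infty,0]},\quad L(\xi,\zeta)=\zeta,\quad g=\iota_{\{0\}}.
\]
We have $\bar s=(1,0)$, the only solution to \eqref{e:cfp} is $0$, and $0$ is a multiplier.

Let $\bp=(\xi,\zeta,w,y)$ with $\xi>0$ and $w>0$, and set $a=w\varpi(\xi)$ and $m=\sqrt{\zeta^2+y^2}$. For a trial step-size $\alpha$, we have $\bq(\alpha)=(z,\zeta-\alpha u,w',u)$, where
\[
z=\xi-\alpha a,\qquad w'=w+\alpha(1+\phi(\xi)),\qquad u=y+\alpha\zeta.
\]
Thus $\br(\alpha)=(a,u,-1-\phi(\xi),-\zeta)$, and the test reads
\begin{equation}\label{e:Atest}
\big((w'\phi'(z)-a)^2+(\phi(z)-\phi(\xi))^2\big)^{1/2}\le\theta|\br(\alpha)|_{\bp}.
\end{equation}
If $\alpha$ is accepted, the next iterate is
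\[
\xi^+=\xi-\alpha w'\phi'(z),\quad\zeta^+=\zeta-\alpha u,\quad w^+=w+\alpha(1+\phi(z)),\quad y^+=(1-\alpha^2)u.
\]
Since $\alpha<1$, a direct computation gives
\begin{equation}\label{e:Am}
0\le m^2-(m^+)^2=\alpha^2\big(\zeta^2+(1-\alpha^2)u^2\big)\le2\alpha^2m^2.
\end{equation}

\emph{An invariant region.} Set $a_-=\theta\gamma/48$, $M=2+5/a_-$, and $a_+=60M^3/(1-\theta)$. Note that $M\ge1/\gamma$. Suppose that
\begin{equation}\label{e:Ainv}
a_-\le a\le a_+,\qquad w\ge w_0,\qquad1/2\le m\le1.
\end{equation}
Then $\xi\le\varpi^{-1}(a_+/w_0)$. Choose $w_0\ge8$ so large that this implies $\xi\le\tau a_-$ and $\phi(M^2\xi)\le\theta/8$. Every trial satisfies $w\le w'\le5w/4$. Using \eqref{e:bounds}, and keeping only the coordinates $(\zeta,y)$ for the lower bound, we get
\begin{equation}\label{e:Ar}
\frac14\le\frac m2\le\frac{uy+\zeta^2}{m}=\dist\big((u,-\zeta),\R(\zeta,y)\big)\le|\br(\alpha)|_{\bp}\le a+5.
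\end{equation}

We first show that $a^+=w^+\varpi(\xi^+)\ge a_-$. If the accepted step has $z\le0$, then $\xi^+\ge\xi$ and $a^+\ge a$. If it has $z=q\xi$ with $0<q<1$, then
\[
\xi-\xi^+\le\tfrac54\alpha a\sqrt q=\tfrac54(1-q)\sqrt q\,\xi\le\xi/2,
\]
so $a^+\ge a/2$. It remains to exclude the second case when $a\le2a_-$. Since $\xi\le\tau a$, some $\alpha\in\{\tau\gamma^k\}_{k\in\N}$ satisfies $\xi\le\alpha a\le\xi/\gamma$. For this trial, $|z|\le\xi/\gamma$ and the left-hand side of \eqref{e:Atest} is at most $3a/\gamma+\theta/8\le\theta/4$. So it passes the test by \eqref{e:Ar}. The accepted step-size is at least as large, and therefore has $z\le0$.

We next show that $a^+\le a_+$. For the accepted step, \eqref{e:Atest} and \eqref{e:Ar} give
\begin{equation}\label{e:Aacc}
|w'\phi'(z)-a|\le\theta a+5.
\end{equation}
Hence $w'\varpi(|z|)\le Ma$ and, since $\varpi(r)/\sqrt r$ is nondecreasing, $|z|\le M^2\xi$. It follows that
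\begin{equation}\label{e:Astep}
\alpha a\le2M^2\xi,\qquad\xi^+\le3M^3\xi,\qquad w+\alpha\le w^+\le w+2\alpha\le2w.
\end{equation}
Thus $a^+\le6M^3a$, which suffices if $a\le10/(1-\theta)$. Otherwise, \eqref{e:Aacc} gives $w'\phi'(z)\ge5$, so $0<\xi^+\le\xi-5\alpha$. Since $\xi\le w$, we then have
\[
a^+/a\le(1+2\alpha/w)\sqrt{1-5\alpha/\xi}\le1.
\]

Finally, \eqref{e:Astep} yields
\[
\alpha^2\le\frac{2M^2}{a_-}\,\alpha\,\varpi^{-1}\Big(\frac{a_+}{w}\Big)\le\frac{2M^2}{a_-}\int_w^{w^+}\varpi^{-1}\Big(\frac{2a_+}{t}\Big)dt.
\]
As long as \eqref{e:Ainv} holds, the sum of the squared step-sizes is therefore at most
\[
\frac{2M^2}{a_-}\int_{w_0}^{+\infty}\varpi^{-1}\Big(\frac{2a_+}{t}\Big)dt=\frac{2M^2}{a_-}\int_0^{+\infty}\max\Big\{\frac{2a_+}{\varpi(r)}-w_0,\,0\Big\}dr.
\]
Because $1/\varpi$ is integrable near $0$, this tends to $0$ as $w_0\to+\infty$. Increase $w_0$ until it is at most $3/8$, and start from $\bp_0=(\varpi^{-1}(1/w_0),1,w_0,0)$. By \eqref{e:Am} and induction, \eqref{e:Ainv} holds at every iteration and $\sum_n\tau_n^2\le3/8$.

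\emph{Divergence.} By Proposition~\ref{prop:des}\ref{d:iv}, $\sum_n\tau_n=+\infty$. Suppose that $(\zeta_n)_{n\in\N}$ converges. Since $(y_n)_{n\in\N}$ is bounded and $y_{n+1}-y_n=\tau_n\zeta_n-\tau_n^2u_n$, the limit is $0$. Then $|y_n|\to\lim m_n\ge1/2$. As $y_{n+1}-y_n\to0$, the sequences $(y_n)_{n\in\N}$ and $(u_n)_{n\in\N}$ converge to a common nonzero limit. Now $\zeta_{n+1}-\zeta_n=-\tau_nu_n$ makes $(\zeta_n)_{n\in\N}$ unbounded, a contradiction.\qed

\end{document}
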